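# A Linear Classifier on q-Valued Features Costs q Prototypes per Class: Simulation, Optimality, and Consequences for Nearest Neighbor Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many prototypes a nearest neighbor rule needs to reproduce a classifier that picks the largest of $m$ affine scores, such as a softmax or maxout layer. If some feature takes only $q$ values, then $qm$ prototypes suffice, in the original input space and for every $m$. On the Boolean cube, this shows that polynomial-size nearest neighbor representations compute exactly the polynomial-size max-plus threshold functions, which answers a question of Hajnal, Liu, and Turán. The factor $q$ is optimal for every $q$: there are multiclass linear classifiers on $\{0,\dots,q-1\}^n$ in which almost every class needs $q$ prototypes. We also give an explicit two-class function with $O(n)$ scores that needs $\Omega(\min\{2^n,q/n^3\})$ prototypes. The two models are therefore polynomially equivalent if and only if the alphabet size is polynomially bounded.

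## 1 Introduction

Two decision rules recur throughout machine learning. One computes several affine scores and follows the largest. The other stores labeled prototypes and follows the nearest. Expanding the squared distance turns every rule of the second kind into a rule of the first kind. The converse is less clear, because a score has a free bias, whereas the bias of a prototype is fixed by its position.

On the Boolean cube, the functions with polynomially many prototypes form the class $\mathsf{NN}$. Those with polynomially many scores form the class $\mathsf{mpPTF}$ of max-plus polynomial threshold functions (Hansen and Podolskii 2015). Hajnal, Liu, and Turán (2022, Section 8) compare the two:

> "The class max-plus PTF seems more general as it also allows for an additive constant weighting when evaluating distance from prototypes. Showing that the containment $NN\subseteq$ max-plus PTF is proper would be interesting as it would require a different lower bound argument for nearest neighbors."

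DiCicco, Podolskii, and Reichman (2025) obtain a converse after enlarging the input space, and record the original question as open. We answer it and find the exact cost of the free biases.

**Main Contribution.** *On $q$-valued features, $q$ prototypes per score always suffice (Theorem 1). In particular, $\mathsf{NN}=\mathsf{mpPTF}$. For every $q\ge2$, the factor $q$ is best possible for multiclass linear classifiers (Theorem 3).*

### 1.1 Auxiliary Contributions

The simulation preserves the entire ranking of the scores, and on the cube it extends beyond the Euclidean metric.

**Auxiliary Contribution 1.** *Fixing or identifying Boolean variables at most doubles the $k$-nearest neighbor complexity, for every $k$ (Corollary 1). All $\ell_r$ metrics with $1\le r<\infty$ give the same nearest neighbor complexity on the cube, up to a factor of two (Theorem 2).*

Free biases do give a superpolynomial advantage when the features are finely quantized. This already happens with two classes.

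**Auxiliary Contribution 2.** *A union of $2n$ boxes has $6n+1$ scores but needs $\Omega(\min\{2^n,q/n^3\})$ prototypes (Theorem 4). Scores and prototypes are thus polynomially equivalent exactly when $q$ is polynomially bounded (Corollary 2).*

## 2 Related Work

Known general conversions from scores to distances either limit the number of scores or add a dimension. Hess, Duivesteijn, and Mocanu (2020) treat $m\le n+1$ linear scores on $\mathbb R^n$, with biases absorbed into an additional coordinate. They add one common vector to all weight vectors, which preserves the ranking, and choose it to equalize the norms. Our proof of Theorem 1 uses such common shifts, one for each value of a feature.

For arbitrary $m$, the regions of affine scores form a power diagram, which is a section of a Voronoi diagram in one more dimension (Aurenhammer 1987). DiCicco, Podolskii, and Reichman (2025) use an extra coordinate to prove that $\mathsf{mpPTF}$ equals the closure of $\mathsf{NN}$ under substitution of variables. This is the closest earlier result. The conversion with an extra coordinate is also the one discussed in the recent work of Redina (2026).

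### 2.1 Lower Bounds for Prototypes

Salzberg et al. (1995) count the prototypes needed for geometric concepts. Kilic, Sima, and Bruck (2023) treat symmetric Boolean functions, and Anthony (2026) improves the lower bound for almost all functions. The explicit lower bounds of Hajnal, Liu, and Turán for real prototypes hold for arbitrary affine scores as well, so they cannot tell the two models apart.

Our lower bounds use two facts specific to distances. Adjacent prototypes are mirror images in their common wall, and every prototype lies in its own cell. The first fact underlies the classical recognition of Voronoi diagrams (Ash and Bolker 1985). On a finite grid, the difficulty is that a class may be split among several prototypes and that the walls are not prescribed.

## 3 Why q Prototypes per Score Suffice: One Shift per Level

We fix notation in Section 3.1, give the simulation in Section 3.2, and derive its consequences in Section 3.3.

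### 3.1 Scores and Distances

Write $[q]=\{0,\dots,q-1\}$. Let $F$ be a labeling of a finite set $X\subset\mathbb R^n$.

- A *score representation* of $F$ is a list of labeled affine functions $\ell_a(x)=w_a\cdot x+\beta_a$ such that, at each $x\in X$, every largest score has label $F(x)$.
- A *prototype representation* of $F$ is a set of distinct labeled points of $\mathbb R^n$ such that, at each $x\in X$, every nearest point has label $F(x)$.

We denote the smallest sizes by $\mathrm{MP}(F)$ and $\mathrm{NN}(F)$. Since $X$ is finite, ties between scores can be broken in any fixed order by perturbing the biases, and coefficients can be made integers. The classes $\mathsf{mpPTF}$ and $\mathsf{NN}$ consist of the sequences of Boolean functions for which $\mathrm{MP}$ and $\mathrm{NN}$, respectively, are polynomially bounded.

The nearest prototype $p$ is the one that maximizes
$$\sigma_p(x)=p\cdot x-\tfrac12\|p\|^2 .$$
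Hence $\mathrm{MP}(F)\le\mathrm{NN}(F)$.

### 3.2 The Simulation

**Theorem 1.** *Let the last coordinate take $q$ values, called levels, on the finite set $X\subset\mathbb R^n$. Let $\ell_1,\dots,\ell_m$ be affine functions without ties on $X$. There are $qm$ distinct points $p_{a,s}$, one for each score $a$ and level $s$, with the following property. For every $x\in X$ with $x_n=s$, the $m$ points nearest to $x$ are $p_{1,s},\dots,p_{m,s}$, and a larger score $\ell_a(x)$ means a smaller distance. Consequently, every labeling $F$ of $X$ satisfies*
$$\mathrm{MP}(F)\le \mathrm{NN}(F)\le q\,\mathrm{MP}(F).$$

*Proof.* Choose $\theta>0$ such that distinct levels are at least $4\theta$ apart. Define
$$v_s=(s-\theta)e_n,\qquad u_{a,s}=\Big(w_{a,1},\dots,w_{a,n-1},\frac{\beta_a+s\,w_{a,n}}{\theta}\Big),\qquad p_{a,s}=v_s+\varepsilon u_{a,s}.$$
Let $x_n=s$. Then $u_{a,s}\cdot(x-v_s)=\ell_a(x)$, so
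$$\|x-p_{a,s}\|^2=\|x-v_s\|^2-2\varepsilon\,\ell_a(x)+\varepsilon^2\|u_{a,s}\|^2. \tag{1}$$
For every other level $s'$,
$$\|x-v_{s'}\|^2-\|x-v_s\|^2=(s-s'+\theta)^2-\theta^2\ge8\theta^2. \tag{2}$$
Take $\varepsilon>0$ small enough for all of the finitely many $x$. By (2), the points of level $s$ are strictly nearer to $x$ than all others. By (1), they are strictly ordered as the scores are. This also shows that the points are distinct. Finally, give $p_{a,s}$ the label of $\ell_a$. ∎

The construction needs little precision. Suppose that $X=[q]^n$ and that the coefficients are integers of absolute value at most $W$. With $\theta=1/4$, both $\|u_{a,s}\|$ and $\|x-v_s\|$ are at most $R=4qW\sqrt n$. For $\varepsilon=1/(16R^2)$, replacing $v_s$ by $p_{a,s}$ changes a squared distance by at most $3\varepsilon R^2<1/4$, and the last term of (1) is below $\varepsilon$. This $\varepsilon$ therefore suffices, and each coordinate has $O(\log(nqW))$ bits.

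### 3.3 Consequences on the Boolean Cube

A $k$-nearest neighbor representation takes the majority label of the $k$ nearest prototypes, which must be strictly nearer than the rest. Let $\mathsf{kNN}$ be the corresponding polynomial-size class, with $k$ unrestricted. A *substitution* fixes or identifies variables. DiCicco, Podolskii, and Reichman (2025) prove that the closure of $\mathsf{kNN}$ under substitution is $\mathsf{kSTAT}$. This class consists of the functions that compare order statistics of two polynomial-size lists of affine forms.

**Corollary 1.** *We have $\mathsf{NN}=\mathsf{mpPTF}$. For every $k$, a substitution at most doubles the size of a smallest $k$-nearest neighbor representation. Hence $\mathsf{kNN}=\mathsf{kSTAT}$.*

*Proof.* The first claim is Theorem 1 with $q=2$. After a substitution, the functions $\sigma_p$ are still affine. Break their ties without changing the top $k$ at any input, and apply Theorem 1, which preserves the top $k$. Thus $\mathsf{kNN}$ equals its closure. ∎

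Hajnal, Liu, and Turán also ask about other metrics, such as the Manhattan metric. Let $\mathrm{NN}_r$ denote the prototype complexity under the norm $\|\cdot\|_r$.

**Theorem 2.** *For $1\le r<\infty$, every labeling $F$ of $\{0,1\}^n$ satisfies $\mathrm{MP}(F)\le\mathrm{NN}_r(F)\le2\,\mathrm{MP}(F)$.*

*Proof.* For $x_i\in\{0,1\}$ we have $|x_i-p_i|^r=|p_i|^r+x_i(|1-p_i|^r-|p_i|^r)$. This is affine in $x_i$, which gives the first inequality.

The slope $|1-p_i|^r-|p_i|^r$ is continuous and strictly decreasing for $p_i\in[0,1]$, and it vanishes at $1/2$. Given a score $a$ and a level $s\in\{0,1\}$, choose $p_i$ with slope $-\varepsilon w_{a,i}$ for each $i<n$. Choose $p_n\in(0,1)$ such that
$$|s-p_n|^r=4^{-r}+(n-1)2^{-r}-\sum_{i<n}p_i^r-\varepsilon(\beta_a+s\,w_{a,n}).$$
This is possible for small $\varepsilon$, and $|s-p_n|\to1/4$ as $\varepsilon\to0$. On level $s$ we obtain
$$\|x-p\|_r^r=4^{-r}+(n-1)2^{-r}-\varepsilon\,\ell_a(x).$$
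On the other level, $\|x-p\|_r^r$ tends to the larger constant $(3/4)^r+(n-1)2^{-r}$. We conclude as in Theorem 1. ∎

## 4 Why Fewer Prototypes Fail: Rigidity of Class Boundaries

Theorem 1 copies every score once per level. We now show that, in the worst case, almost none of these copies can be saved.

**Theorem 3.** *Fix $q\ge2$ and $\varepsilon>0$. For all sufficiently large $n$, there is a classifier $F(x)=\arg\max_a\ell_a(x)$ on $[q]^n$ with $m=n^2$ classes and one score per class, such that every prototype representation gives at least $q$ prototypes to each of at least $(1-\varepsilon)m$ classes. In particular, $\mathrm{NN}(F)\ge(1-\varepsilon)\,q\,\mathrm{MP}(F)$.*

Section 4.1 shows that, among many large convex parts of a grid, some two overlap in every direction. Section 4.2 defines the classifier. Section 4.3 uses the overlap to constrain the difference of two prototypes. Section 4.4 shows that too many such constraints are incompatible.

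### 4.1 Large Cells Overlap

An *edge in direction $j$* of the grid $[q]^D$ is a pair $\{\xi,\xi+e_j\}$ of grid points. We write $\mu$ for the uniform measure.

**Lemma 1.** *For every $q\ge2$ there is a $t\ge3$ such that the following holds for all $D$. Let each of $A_1,\dots,A_t$ be the intersection of $[q]^D$ with at most $q$ halfspaces, and let $\mu(A_a)\ge1/(q-1)$. Then, for some $a\ne b$, the set $A_a\cap A_b$ is nonempty and contains an edge in every direction.*

*Proof.* The case $D=0$ is trivial. Let $D\ge1$, and put $\delta=1/(q(q-1))$, $k=3/\delta$ and $\eta=1/k^2$. Define
$$E_{a,j}=\{\xi:\ \xi\in A_a\text{ and }\xi+e_j\in A_a\}.$$
The set $A_a$ meets each line in direction $j$ in an interval. Hence $\mu(E_{a,j})\ge\mu(A_a)-1/q\ge\delta$.

Let $I_j(A)$ be the fraction of lines in direction $j$ on which the indicator of $A$ is not constant. We use the standard bound on the influences of a halfspace $H$. Its indicator is monotone on these lines, always with the same orientation. For $\chi_j=\xi_j-(q-1)/2$, this gives $|\mathbb E[1_H\chi_j]|\ge I_j(H)/4$. The $\chi_j$ are orthogonal and have norm at most $q$, so Bessel's inequality yields $\sum_jI_j(H)^2\le16q^2$. Since $I_j$ is subadditive under intersections, $\sum_jI_j(A_a)^2\le16q^4$. For each $a$, list the directions with $I_j(A_a)>\eta$. Each list has length at most $16q^4/\eta^2$.

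Suppose that every pair $a<b$ has a direction $j$ with $E_{a,j}\cap E_{b,j}=\emptyset$. Color the pair by $(r,r')$, the positions of $j$ in the lists of $a$ and $b$, where $0$ means absent. The number of colors depends only on $q$. For large $t$, Ramsey's theorem gives $k+2$ indices whose pairs all have the same color $(r,r')$.

If $r$ and $r'$ are both positive, then they are equal. Indeed, write $j_{a,r}$ for entry $r$ of list $a$, and take $a<b<d$ among these indices. Then $j_{b,r'}=j_{a,r}=j_{d,r'}=j_{b,r}$.

Discard the first and last index, and let $\bar r=\max(r,r')$. Put $G_a=E_{a,j_{a,\bar r}}$ if $\bar r>0$, and $G_a=A_a$ otherwise. Consider two remaining indices $a<b$ and their direction $j$.

- If $r=r'>0$, then $G_a$ and $G_b$ are disjoint.
- If $r>0=r'$, the $j$-line through a point of $G_a\cap A_b$ is not contained in $A_b$. Hence $\mu(G_a\cap G_b)\le I_j(A_b)\le\eta$. The case $r'>0=r$ is symmetric.
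- If $r=r'=0$, the $j$-line through a point of $A_a\cap A_b$ is not contained in both sets. Hence $\mu(G_a\cap G_b)\le2\eta$.

The union of the $k$ sets $G_a$ therefore has measure at least $k\delta-k^2\eta=2$, a contradiction. ∎

### 4.2 The Classifier

Fix $t$ from Lemma 1. In the rest of Section 4, implied constants depend only on $q$ and $\varepsilon$. Let
$$m=n^2,\qquad L=\lceil\ln^2n\rceil,\qquad K=2^L,\qquad V=\{0,1,2,4,\dots,K\}.$$
Note that $K$ grows faster than every power of $n$. Draw all weights $w_{a,i}$ and biases $\beta_a$ independently and uniformly from $V$. Let $F(x)$ be the class of largest score, with ties going to the smallest index.

The *pattern* of a coordinate $i$ on a set $T$ of classes is $(w_{a,i})_{a\in T}$. We write $\mathbf 1_a$ for the pattern that is $1$ at $a$ and $0$ elsewhere. With probability tending to one, the draw has two properties.

**(P1)** For every set $T$ of at most $2t$ classes, every pattern in $V^T$ occurs at $n^{2/3}$ or more coordinates.

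**(P2)** Uniformly over all sets of the form
$$S=\big\{(w,\beta):\ |\alpha\cdot w+\alpha'\beta+\alpha''\|w\|^2+\alpha'''|\le r\big\},$$
the fraction of classes with $(w_a,\beta_a)\in S$ is at most $\Pr[S]+o(1)$. Here $\Pr$ refers to a fresh uniform draw from $V^{n+1}$.

For (P1), each pattern has expected count at least $n/(L+2)^{2t}$, and we apply the Chernoff bound to polynomially many events. For (P2), each $S$ is an intersection of two halfspaces in the variables $(w,\beta,\|w\|^2)$. These sets have VC dimension $O(n)$, so their empirical frequencies deviate by $O(\sqrt{n\log m/m})=o(1)$ with high probability (Vapnik and Chervonenkis 1971).

Fix a draw with both properties, and fix a prototype representation of $F$. Call a class *cheap* if it has at most $q-1$ prototypes.

### 4.3 Cheap Classes Force a Rigid Difference

For an affine function $h$, we write $h_i$ for the coefficient of $x_i$ and $h\cdot z=\sum_ih_iz_i$. We write $\|h\|$ for the Euclidean norm of all $n+1$ coefficients.

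**Definition 1.** An affine function $h$ is *$T$-rigid* if there is a $c\in\mathbb R^T$ with $\sum_ac_a=0$ and
$$\Big\|h-\sum_{a\in T}c_a\ell_a\Big\|\le n^2\|c\|_\infty .$$

**Lemma 2.** *For every set $T$ of $t$ cheap classes, there are prototypes $p,p'$ of two different classes of $T$ such that $\sigma_p-\sigma_{p'}$ is $T$-rigid.*

*Proof.* Let $\mathcal H$ be the set of all such differences, so that $|\mathcal H|=O(1)$. All patterns are taken on $T$. We build a small grid of inputs on which the classes of $T$ tie, and apply Lemma 1 to it.

*Step 1: switches.* For each $a\in T$, choose a coordinate $i_a$ of pattern $\mathbf 1_a$, called a *switch*. We require that, for every $h\in\mathcal H$, at least $\sqrt n$ coordinates of this pattern satisfy $|h_i|\ge|h_{i_a}|$. By (P1), such a coordinate remains after discarding the $\lceil\sqrt n\rceil$ largest for each $h$. Put $\gamma_h=\max_{a\in T}|h_{i_a}|$.

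*Step 2: moves.* A *move* is a nonzero vector $z\in\{-1,0,1\}^n$ that has at most $t+17$ nonzero entries, vanishes at the switches, and has the same value $w_a\cdot z$ for all $a\in T$. It is *bad for $h$* if $|h\cdot z|>2\gamma_h$. We construct a set $U$ of $O(1)$ non-switch coordinates and a family $Z$ of $O(1)$ moves with disjoint supports such that:

1. for each $i\in U$, the family $Z$ contains a move $e_i-e_{i'}$, where $i'\notin U$ has the same pattern as $i$;
2. for each $h\in\mathcal H$, either $Z$ contains a move that is bad for $h$, or the support of every move that is bad for $h$ meets $U$.

Start with $U=\emptyset$. Given $U$, choose moves satisfying condition 1, using (P1). Then, for each $h$ in turn, add a move that is bad for $h$ and disjoint from those already chosen, if there is one.

If condition 2 fails for some $h$, then every move that is bad for $h$ meets the union $U'\supseteq U$ of the chosen supports. In that case, replace $U$ by $U'$ and restart. Each restart enlarges the set of those $h$ whose bad moves all meet $U$, so there are at most $|\mathcal H|$ restarts. Since $|U'|\le2|U|+(t+17)|\mathcal H|$, all sizes remain $O(1)$.

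*Step 3: a grid of ties.* Define $x^0\in[q]^n$ as follows.

- Put $0$ at the switches and where a move of $Z$ has entry $+1$. Put $q-1$ where a move has entry $-1$.
- Put $1$ at all other coordinates of pattern $(K,\dots,K)$. The scores of $T$ now differ by integers of size $O(K)$.
- Equalize these scores by binary expansion, putting $1$ at $O(L)$ further coordinates with patterns of the form $2^j\mathbf 1_a$.
- Put $0$ everywhere else.

For $\xi\in[q]^Z$, let $x(\xi)=x^0+\sum_{z\in Z}\xi_zz$. This point lies in $[q]^n$, and all scores of $T$ agree there. For a class $d\notin T$, property (P1) gives $n^{2/3}$ coordinates with weight $K$ for all of $T$ and weight $0$ for $d$. Hence $d$ trails by at least $(n^{2/3}-O(L))K$. It follows that $F(x(\xi)+e_{i_a})=a$ for all $a\in T$ and all $\xi$.

*Step 4: two overlapping cells.* For a prototype $p$ of class $a\in T$, consider the set of $\xi$ for which $p$ is nearest to $x(\xi)+e_{i_a}$ among the prototypes of class $a$. These at most $q-1$ sets cover $[q]^Z$, and each is cut out by at most $q$ halfspaces. Choose one of them, $A_a$, with measure at least $1/(q-1)$, and let $p_a$ be its prototype. For $\xi\in A_a$, Step 3 shows that $p_a$ is nearest among all prototypes.

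Take $a\ne b$ from Lemma 1, and put $h=\sigma_{p_a}-\sigma_{p_b}$ and $\gamma=\gamma_h$. For $\xi\in A_a\cap A_b$ we have $h(x(\xi))+h_{i_a}\ge0\ge h(x(\xi))+h_{i_b}$, and therefore
$$|h(x(\xi))|\le\gamma. \tag{3}$$
Since $A_a\cap A_b$ has an edge in every direction, no move of $Z$ is bad for $h$. Call a coordinate *free* if it is neither a switch nor in $U$. By condition 2,
$$|h\cdot z|\le2\gamma\quad\text{for every move } z \text{ supported on free coordinates.} \tag{4}$$

*Step 5: the coefficients of $h$.* For $d\in T$ and $0\le j\le L$, fix a free coordinate of pattern $2^j\mathbf 1_d$, and let $y_{d,j}$ be the coefficient of $h$ there. By (4), the coefficients at two free coordinates of equal pattern differ by at most $2\gamma$. Comparing one coordinate of pattern $2^{j+1}\mathbf 1_d$ with two of pattern $2^j\mathbf 1_d$ then gives $|y_{d,j+1}-2y_{d,j}|\le4\gamma$. Put $c_d=y_{d,L}/K$. Downward induction on $j$ yields
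$$|y_{d,j}-2^jc_d|\le4\gamma. \tag{5}$$
Every pattern is a sum of at most $t$ patterns of the form $2^j\mathbf 1_d$. Thus (4) and (5) give
$$\Big|h_i-\sum_{d\in T}c_dw_{d,i}\Big|=O(\gamma) \tag{6}$$
for every free $i$. Condition 1 extends (6) to $i\in U$, because no move of $Z$ is bad.

Next we bound $\gamma$. Take $d$ with $|h_{i_d}|=\gamma$. By Step 1, there are sixteen free coordinates of pattern $\mathbf 1_d$ whose coefficients have a common sign and absolute value at least $\gamma$. Comparing them with the fixed coordinate of pattern $16\cdot\mathbf 1_d$ gives
$$16\gamma\le|y_{d,4}|+2\gamma\le16|c_d|+6\gamma .$$
So $\gamma\le2\|c\|_\infty$. The left side of (6) is therefore $O(\|c\|_\infty)$ at every coordinate, including the switches.

The sum of the fixed coordinates of patterns $K\mathbf 1_d$, over $d\in T$, is also a move. Hence $K|\sum_dc_d|\le2\gamma$. Subtracting the mean from $c$ therefore changes $\|c\|_\infty$ by a factor $1+o(1)$, and it keeps all linear coefficients of $h-\sum_dc_d\ell_d$ of size $O(\|c\|_\infty)$. Now $\sum_dc_d\ell_d$ vanishes at every $x(\xi)$. By (3), the constant term of $h-\sum_dc_d\ell_d$ is $O(n\|c\|_\infty)$. Thus $h$ is $T$-rigid for large $n$. ∎

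### 4.4 Proof of Theorem 3

Suppose that at least $\varepsilon m$ classes are cheap.

*Step 1: many walls are almost exact.* Let $p,p'$ be prototypes of different cheap classes $a,b$. Call them *linked* if $\sigma_p-\sigma_{p'}$ is both $T$-rigid and $T'$-rigid for two sets of $t$ classes with $T\cap T'=\{a,b\}$.

An unlinked pair is $T$-rigid for only $O(m^{t-3})$ sets $T\supset\{a,b\}$, since any two such sets share a third class. There are $O(m^2)$ pairs, so unlinked pairs account for $O(m^{t-1})$ sets. Lemma 2 applies to $\Omega(m^t)$ sets, and a linked pair accounts for at most $m^{t-2}$ of them. Hence there are $\Omega(m^2)$ linked pairs.

Consider a linked pair with coefficient vectors $c$ on $T$ and $c'$ on $T'$, named so that $\|c\|_\infty\ge\|c'\|_\infty$. We have $c\neq0$ because $p\ne p'$. For $d\in T\setminus\{a,b\}$, a coordinate of pattern $K\mathbf 1_d$ on $T\cup T'$ shows that $K|c_d|\le2n^2\|c\|_\infty$. It follows that $K|c_a+c_b|=O(n^2\|c\|_\infty)$ and that $\|c\|_\infty=(1+o(1))|c_a|$. Since $\|\ell_d\|\le K\sqrt{n+1}$, we obtain, with $\lambda=c_a\neq0$,
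$$\sigma_p-\sigma_{p'}=\lambda(\ell_a-\ell_b+E),\qquad\|E\|\le n^3. \tag{7}$$

*Step 2: many walls share one scale.* The graph of linked pairs has $O(m)$ vertices and $\Omega(m^2)$ edges. It therefore has $\Omega(m^3)$ paths of length two, and only $O(m^2)$ of them have both ends in one class. So some prototypes $p,p'$ of different classes $a,a'$ have $\Omega(m)$ common neighbors. These neighbors come from a set $B$ of $\Omega(m)$ classes other than $a$ and $a'$. Choose one neighbor $r_b$ for each $b\in B$. Let $\lambda_b$ and $\lambda'_b$ be the factors in (7) for $(p,r_b)$ and $(p',r_b)$.

Fix $d\in B$, and let $b\in B\setminus\{d\}$. Let $M$ be the largest absolute value among $\lambda_b,\lambda_b',\lambda_d,\lambda_d'$. Summing (7) around the cycle $p,r_b,p',r_d$ gives
$$\big\|(\lambda_b-\lambda_d)\ell_a+(\lambda'_d-\lambda'_b)\ell_{a'}+(\lambda'_b-\lambda_b)\ell_b+(\lambda_d-\lambda'_d)\ell_d\big\|\le4n^3M.$$
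By (P1), each of these four classes has a coordinate where its weight is $K$ and the other three weights vanish. So each of the four differences is at most $4n^3M/K$ in absolute value. With $\lambda=\lambda_d$, we get $M\le2|\lambda|$ and $|\lambda_b-\lambda|\le8n^3|\lambda|/K$. Consequently,
$$\sigma_p-\sigma_{r_b}=\lambda(\ell_a-\ell_b+E_b),\qquad\|E_b\|\le n^4,\qquad\text{for all } b\in B. \tag{8}$$

*Step 3: the mirror condition.* The left side of (8) has gradient $p-r_b$, and its value at $p$ is $\frac12\|p-r_b\|^2$. Hence
$$\ell_a(p)-\ell_b(p)+E_b(p)=\tfrac\lambda2\|w_a-w_b+\nabla E_b\|^2 .$$
Put $\Lambda=\max\{1,\|p\|_\infty,2K|\lambda|\}$. For every $b\in B$, the pair $(w,\beta)=(w_b,\beta_b)$ then satisfies
$$\Big|\ell_a(p)-p\cdot w-\beta-\tfrac\lambda2\|w_a-w\|^2\Big|\le n^5\Lambda. \tag{9}$$
This defines a set of the form in (P2). We show that a fresh draw satisfies (9) with probability $o(1)$. Note that an interval of length $4n^5$ contains only $O(\log n)=o(L)$ elements of $V$.

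- If $\Lambda=1$, condition on $w$. Then (9) confines $\beta$ to an interval of length $2n^5$.
- If $\Lambda=|p_i|$, condition on everything except $w_i$. The expression in (9) has derivative of absolute value at least $\Lambda/2$ for $w_i\in[0,K]$. So $w_i$ is confined to an interval of length $4n^5$.
- If $\Lambda=2K|\lambda|$, condition on $\beta$. The expression is a constant plus $n$ independent terms $g_i(w_i)$, with $|g_i(0)-2g_i(K/2)+g_i(K)|=\Lambda K/8$. Each term thus falls into any interval of length $2n^5\Lambda$ with probability at most $1-1/(L+2)$.

In the last case we use the Kolmogorov–Rogozin inequality (Rogozin 1961). It states that if $n$ independent variables each fall into any interval of length $r$ with probability at most $1-\kappa$, then their sum does so with probability $O(1/\sqrt{n\kappa})$. Here this probability is $O(\sqrt{L/n})=o(1)$.

Property (P2) now gives $|B|=o(m)$, which contradicts Step 2. ∎

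## 5 Two Classes and Large Alphabets

Theorem 3 keeps $q$ fixed and uses many classes. We now let $q$ grow and use only two. The hard function is a lookup table, in which the last feature selects which of the other features is tested.

By translating and scaling, identify $[q]^{n+1}$ with the regular grid of mesh $\tau=10/(q-1)$ in $[-5,5]^{n+1}$. This changes neither complexity. Write points as $(x,y)\in\mathbb R^n\times\mathbb R$.

**Definition 2.** Let $\delta=1/(1000n^2)$. The function $f_{n,q}$ is the indicator, on the grid, of the union of the boxes
$$B_{i,s}=\{(x,y):\ \|x\|_\infty\le3,\ \ sx_i\ge1,\ \ |y-4i\delta|\le\delta\},\qquad 1\le i\le n,\ \ s=\pm1 .$$

**Theorem 4.** *For all $n\ge1$ and $q\ge2$,*
$$\mathrm{MP}(f_{n,q})\le6n+1\qquad\text{and}\qquad\mathrm{NN}(f_{n,q})\ge\min\{2^{n-1},\,10^{-7}q/n^3\}.$$

*Proof.* We begin with the upper bound. The $n$ windows $|y-4i\delta|\le\delta$ and the $n+1$ gaps partition the $y$-axis. Enlarge the windows slightly, so that they contain the same grid values and no endpoint is a grid value. Take a convex piecewise affine function of $y$ with these breakpoints. Scale it so that, at each grid value, the active piece leads all other pieces by more than $20$.

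Let $\kappa>0$ be tiny. For the piece $g$ of a gap, use the score $g(y)$ with label $0$. For the piece $g$ of window $i$, use $g(y)$ with label $0$ and the two scores $g(y)\pm x_i-1+\kappa$ with label $1$. Finally, add the $2n$ scores $M(\pm x_j-3-\kappa)$ with label $0$, for sufficiently large $M$. These $6n+1$ scores represent $f_{n,q}$.

For the lower bound, take a representation with $N\le10^{-7}q/n^3$ prototypes. Then $Nn^3\tau\le2\cdot10^{-6}$, and in particular $\tau\le\delta/500$. Draw the coordinates of $x$ independently and uniformly from $[-\frac52,-\frac32]\cup[\frac32,\frac52]$. Independently, draw $\eta$ uniformly from $[-\frac\delta2,\frac\delta2]$. Put $s_i=\operatorname{sign}x_i$ and $z_i=(x,4i\delta+\eta)$, and let $p^i$ be a prototype nearest to $z_i$. We show that $p^1$ usually reveals all the signs $s_i$.

*Step 1: the points $z_i$ lie deep in their cells.* Consider the $2n+2$ points $z_i\pm16n\tau e_j$ for $j\le n$ and $z_i\pm16\tau e_{n+1}$. A closed Voronoi cell meets each line in an interval. So a given cell contains $z_i$ but misses one of these points with probability at most
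$$n\cdot16n\tau+32\tau/\delta=32016\,n^2\tau .$$
Summing over the $N$ cells and the $n$ indices gives less than $0.1$. Outside this event, the cell of each $p^i$ contains the convex hull of these points, and hence the $\ell_\infty$-ball of radius $8\tau$ around $z_i$. Call such an outcome *deep*.

*Step 2: in a deep outcome, $p^i$ lies near its box.* The cell of $p^i$ contains $p^i$. Let $0\le\theta\le15/16$ and $z(\theta)=z_i+\theta(p^i-z_i)$. By convexity, the cell contains the $\ell_\infty$-ball of radius $\tau/2$ around $z(\theta)$. While $z(\theta)\in[-5,5]^{n+1}$, this ball contains a grid point, which must have the label of $p^i$. At $\theta=0$ the grid point lies in $B_{i,s_i}$, so that label is $1$.

Thus $z(\theta)$ is within $\tau/2$ of some box whenever it is in $[-5,5]^{n+1}$. The closed $\tau/2$-neighborhoods of the boxes are disjoint and lie in the interior of this cube. By continuity, $z(15/16)$ is still within $\tau/2$ of $B_{i,s_i}$. Since $p^i=z(15/16)+\frac1{15}\big(z(15/16)-z_i\big)$, we obtain
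$$s_i\,p^i_i>\tfrac12,\qquad\max_{j\le n}|p^i_j|\le4,\qquad|p^i_{n+1}|\le6n\delta. \tag{10}$$

*Step 3: the prototypes $p^1,\dots,p^n$ nearly agree.* Let $P_0$ be the set of all prototypes that satisfy the last two bounds in (10). This set does not depend on the random outcome, and it is nonempty by Steps 1 and 2. Define
$$\psi(x)=\max_{p\in P_0}\sigma_p(x,0),\qquad\rho=8n\delta.$$
For $p\in P_0$ we have $|\sigma_p(z_i)-\sigma_p(x,0)|\le30n^2\delta^2$. In a deep outcome, it follows that $\sigma_{p^i}(x,0)\ge\psi(x)-\rho^2$. Evaluating $\psi$ at $x\pm\rho e_j$ gives, for all $i,j\le n$,
$$\frac{\psi(x)-\psi(x-\rho e_j)}\rho-\rho\ \le\ p^i_j\ \le\ \frac{\psi(x+\rho e_j)-\psi(x)}\rho+\rho .$$
This interval does not depend on $i$. Its length is
$$W_j=2\rho+\frac{\psi(x+\rho e_j)+\psi(x-\rho e_j)-2\psi(x)}{\rho}.$$

Along a line in direction $j$, the function $\psi$ is convex and piecewise affine, with slopes in $[-4,4]$. The numerator above therefore integrates over the line to $\rho^2$ times the total increase of the slope, which is at most $8\rho^2$. The density of $x_j$ is at most $1/2$, so $\mathbb E W_j\le6\rho$. By Markov's inequality, some $W_j$ is at least $1/2$ with probability at most $12n\rho<0.1$.

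With probability at least $0.8$, the outcome is deep and $|p^1_j-p^j_j|<1/2$ for all $j\le n$. By (10), the first $n$ coordinates of $p^1$ then have the signs $s_1,\dots,s_n$. This sign vector is uniformly distributed. The prototypes must therefore show at least $2^{n-1}$ different sign vectors, so $N\ge2^{n-1}$. ∎

By Theorem 1, $\mathrm{NN}(f_{n,q})\le(6n+1)q$. For $q\le2^n$, the lower bound is thus tight up to a factor $O(n^4)$.

**Corollary 2.** *For two-class functions on $[q(n)]^n$, polynomially many prototypes and polynomially many scores represent the same sequences of functions if and only if $q(n)$ is polynomially bounded.*

*Proof.* If $q(n)$ is polynomially bounded, apply Theorem 1. Otherwise, the functions $f_{n-1,q(n)}$ have $O(n)$ scores, and the lower bound of Theorem 4 is not polynomially bounded. ∎

## 6 Conclusions

On $q$-valued features, the supremum of $\mathrm{NN}(F)/\mathrm{MP}(F)$ over all dimensions and all labelings is exactly $q$. The upper bound places one small cluster of prototypes beside each level of a single feature. It gives $\mathsf{NN}=\mathsf{mpPTF}$ and $\mathsf{kNN}=\mathsf{kSTAT}$ without enlarging the input space. The matching lower bound shows that, with fewer prototypes, many walls must reproduce the class boundaries almost exactly, which random weights and biases do not allow.

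For two classes, the models are polynomially equivalent exactly when the alphabet is polynomially bounded. We have not determined the exact worst-case ratio in that setting. Taking $n=\lceil\log_2q\rceil+1$ in Theorem 4 places it between $\Omega(q/\log^4q)$ and $q$.

## References

Anthony, M. 2026. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

Ash, P. F., and Bolker, E. D. 1985. Recognizing Dirichlet tessellations. *Geometriae Dedicata* 19:175–206.

Aurenhammer, F. 1987. Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing* 16(1):78–96.

DiCicco, M.; Podolskii, V.; and Reichman, D. 2025. Nearest neighbor complexity and Boolean circuits. In *ITCS*. arXiv:2402.06740.

Hajnal, P.; Liu, Z.; and Turán, G. 2022. Nearest neighbor representations of Boolean functions. *Information and Computation* 285. arXiv:2004.01741.

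Hansen, K. A., and Podolskii, V. V. 2015. Polynomial threshold functions and Boolean threshold circuits. *Information and Computation* 240:56–73.

Hess, S.; Duivesteijn, W.; and Mocanu, D. 2020. Softmax-based classification is k-means clustering: formal proof, consequences for adversarial attacks, and improvement through centroid based tailoring. arXiv:2001.01987.

Kilic, K. M.; Sima, J.; and Bruck, J. 2023. On the information capacity of nearest neighbor representations. arXiv:2305.05808.

Redina, L. 2026. Local modifications of nearest-neighbor and min-plus representations. arXiv:2611.13787.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory of Probability and Its Applications* 6(1):94–97.

Salzberg, S.; Delcher, A. L.; Heath, D. G.; and Kasif, S. 1995. Best-case results for nearest-neighbor learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 17(6):599–608.

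Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16(2):264–280.
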